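# Counting the facets of adhesive cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adhesive pairs of polymatroids on $M\cup X$ and $M\cup Y$ form a polyhedral cone, and so do the pairs which have an amalgam. On five elements Csirmaz described such cones by a few inequalities with small coefficients. Suppose that $|M|\ge2$, that $X$ and $Y$ are non-empty, and that there are $n$ elements in all. We show that the adhesive cone has $2^{\Theta(2^n)}$ facets however the elements are distributed, although its dimension can be as small as $O(2^{n/2})$. The same holds for the amalgam cone if $|M|\ge3$ or $|Y|=1$. When $|Y|=1$, the largest coefficient of a facet of either cone is also $2^{\Theta(2^n)}$.

*Keywords:* polymatroid, amalgam, adhesive extension, polyhedral cone, facet

*Classification:* 05B35, 52B05, 94A15

## 1. Preliminaries

A *polymatroid* on the finite set $V$ is a non-decreasing submodular function on the subsets of $V$ which is zero on $\emptyset$. Without the last requirement it is a *shifted polymatroid*. Unions are written by juxtaposition. For any set function $F$ put
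$$F(I|K)=F(IK)-F(K),\qquad F(I,J|K)=F(I|K)-F(I|JK),\qquad F(I,J)=F(I,J|\emptyset).$$
Shifted polymatroids are characterized by the *basic inequalities* $F(i,j|S)\ge0$ and $F(i|V{-}i)\ge0$. For non-empty $A$, the polymatroid $r_A$ equals one on the sets meeting $A$ and zero elsewhere. These polymatroids span the space of set functions vanishing on $\emptyset$ [2, Section 1.1].

### 1.1. Two cones

Let $M,X,Y$ be disjoint and $n=|MXY|$. An *amalgam* of the polymatroids $f_X$ on $MX$ and $f_Y$ on $MY$ is a polymatroid $g$ on $MXY$ extending both. It is an *adhesive extension* if also $g(X,Y|M)=0$. The pairs having an amalgam form a polyhedral cone $\mathrm{Am}=\mathrm{Am}(M,X,Y)$. The *adhesive* pairs, those having an adhesive extension, form a polyhedral cone $\mathrm{Ad}$. Matúš [7] introduced adhesivity because every inequality valid on $\mathrm{Ad}$ is an information inequality; see [1, 3] for later developments.

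Both cones are full-dimensional in a space of dimension
$$\dim=2^{|MX|}+2^{|MY|}-2^{|M|}-1 .$$
Indeed, the two restrictions of each $r_A$ are adhesive. The extension is $r_A$ itself, unless $A\subseteq XY$ meets both $X$ and $Y$, when it is $r_{A\cap X}+r_{A\cap Y}$. Consequently the preimage of either cone under an affine map has at most as many facets as the cone. Our lower bounds on the number of facets come from such preimages.

All pairs agreeing on $M$ are adhesive if $|M|\le1$, or if $(|M|,|X|,|Y|)=(2,1,1)$ [7]. Csirmaz [2] reduced adhesivity to the existence of an amalgam when $Y=\{y\}$, and determined the cones for the sizes $(3,1,1)$ and $(2,2,1)$. Up to symmetry, the amalgam cones need eight and two inequalities, respectively, besides the basic ones. In them $f_y(y|M)$ has coefficient at most three. He also noted that the method applies to larger sets. For the cone of submodular functions, Loho, Padrol and Poullot [6] constructed $2^{2^{n-2}}$ extremal rays for large $n$, but that cone has fewer than $n^22^n$ facets. We know of no earlier lower bound for the facets of $\mathrm{Am}$ or $\mathrm{Ad}$ that grows faster than exponentially in $n$.

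We determine how long the descriptions become. Let $|M|\ge2$ and let $X,Y$ be non-empty.

* $\mathrm{Ad}$ has $2^{\Theta(2^n)}$ facets, and so does $\mathrm{Am}$ if $|M|\ge3$ or $|Y|=1$ (Theorem 12, Corollary 13). This is $2^{\Theta(\dim)}$ for $|Y|=1$, but $2^{\Theta(\dim^2)}$ for bounded $|M|$ and $|X|=|Y|$.
* For $|Y|=1$ a single plane section has that many sides, and the coefficients two and three of [2] grow to $2^{\Theta(2^n)}$ (Theorem 9, Corollary 11).
* Even with auxiliary variables, $\mathrm{Ad}$ needs $\Omega(2^n)$ inequalities (Corollary 14).

The constants are absolute and have not been optimized.

### 1.2. Upper bounds

The upper bounds follow from standard volume and determinant estimates.

**Lemma 1.** *Both cones have at most $2^{2^{n+2}}$ facets. If a facet inequality has coprime integer coefficients, then their absolute values are at most $2^{2^n+n}$.*

*Proof.* Put $m=2^n-1$. The dual of the polymatroid cone on $MXY$ is generated by the basic inequalities, which are integer vectors of $\ell_1$-norm at most four. Triangulate it using these generators. The generators of a maximal cell, together with the origin, span a simplex of volume at least $1/m!$. These simplices have disjoint interiors and lie in an $\ell_1$-ball of volume $8^m/m!$. Thus there are at most $8^m$ maximal cells, and at most $16^m$ cells in all.

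Every face of the dual cone is the smallest face containing some cell. Hence the polymatroid cone has at most $16^m$ faces. Now $\mathrm{Am}$ is a projection of this cone, $\mathrm{Ad}$ is a projection of one of its faces, and distinct faces of a projection have distinct faces as preimages.

For the second claim, let $\mathcal M$ be the matrix of the basic inequalities, with the row $-g(X,Y|M)\ge0$ added in the case of $\mathrm{Ad}$. By Farkas' lemma each facet arises from an extremal non-negative combination of rows which cancels the dropped coordinates. Such a combination uses $s\le2^n$ rows. By Cramer's rule its multipliers can be taken to be absolute values of minors of order $s-1$. The rows have Euclidean length at most two, so these minors are at most $2^{s-1}$. The resulting coefficients are at most $s2^{s-1}$ in absolute value. ∎

### 1.3. Clocks and stacks

Two elements $a,b\in M$ are fixed throughout. Let $f$ be a polymatroid whose ground set contains them. A set function $e$ is *admissible* for $f$ if it is non-increasing, vanishes on the supersets of $ab$, and $f+e$ is a shifted polymatroid. Equivalently, $g(Sy)=f(S)+e(S)$ extends $f$ to a polymatroid with $g(y|ab)=0$. As in [2], $e$ is the *excess function* of this extension. Admissible functions are non-negative and form a convex set containing zero.

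A *clock* on $Z$ with $N+1$ levels is a non-decreasing map $\tau$ from the subsets of $Z$ onto $\{0,\dots,N\}$ with two properties: each level $\tau^{-1}(t)$ has a least member $A_t$ under inclusion, and $\tau(A_{t-1}\cup A_t)=t$ for $t\ge1$. A clock lets a few elements act as a very long chain. Exponentially long chains of inferences go back to Matúš [8], whose semigraphoid derivations have the same length as the clocks below.

**Lemma 2.** *If $|Z|=m\ge2$ and $N+1\le2^{m-2}$, then $Z$ has a clock with $N+1$ levels.*

*Proof.* Call a sequence of pairs $(A_t,B_t)$ a *zigzag* if
$$A_t\subseteq B_t,\qquad A_{t-1}\subseteq B_t,\qquad A_t\not\subseteq B_s\ \text{ for } s<t .$$
We claim that for $0\le p\le m-1$ there is a zigzag of length $\binom{m-1}{p}$ with $|A_t|=p$ and $|B_t|=p+1$.

For $p=0$ and $p=m-1$ take a single pair. Otherwise pick $o\in Z$, and by induction take zigzags on $Z{-}o$ for $p$ and for $p-1$. Permute the elements in the second so that its first $B$ is the last $A$ of the first zigzag. Add $o$ to all sets of the second zigzag and concatenate. The element $o$ ensures the third condition between the two parts, and the claim follows.

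Now concatenate the zigzags for $p=0,2,4,\dots$, permuting each so that its first $B$ contains the last $A$ of its predecessor. Between different parts the third condition holds by cardinality. The total length is $2^{m-2}$ and $A_0=\emptyset$. Keep the first $N+1$ pairs and put $\tau(B)=\max\{t:A_t\subseteq B\}$. Then $\tau(B)=t$ whenever $A_t\subseteq B\subseteq B_t$, so $\tau$ is a clock. ∎

Let $F_0,\dots,F_N$ be set functions on $V$, and let $\tau$ be a clock on a set $Z$ disjoint from $V$. Their *stack with constant $K$* is
$$F(SB)=F_{\tau(B)}(S)+K\,|B|\,(2|Z|-|B|),\qquad S\subseteq V,\ B\subseteq Z .$$

**Lemma 3.** *Suppose that each $F_t$ is a shifted polymatroid, each $F_{t-1}-F_t$ is non-decreasing, and $|F_s-F_t|\le K$ for all $s,t$. Then the stack is a shifted polymatroid.*

*Proof.* The basic inequalities with $i,j\in V$ are inherited. For $i\in V$ and $j\in Z$,
$$F(i,j|SB)=(F_{\tau(B)}-F_{\tau(jB)})(i|S)\ge0 .$$
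For $i,j\in Z$, the second term of the stack contributes $2K$ to $F(i,j|SB)$ and at least $K$ to $F(i|SB)$. The first term contributes at least $-2K$ and $-K$, respectively. ∎

**Lemma 4.** *Let $a,b\in V$, let the stack $F$ be a polymatroid, and let $e$ be admissible for it. Then $e(SB)=u_{\tau(B)}(S)$ for some functions $u_0\ge u_1\ge\dots\ge u_N$. Each $F_t+u_t$ is a shifted polymatroid, and each $(F_{t-1}-F_t)+(u_{t-1}-u_t)$ is non-decreasing.*

*Proof.* For $B\subseteq B'$, submodularity shows that $(F+e)(SB)-(F+e)(SB')$ is non-decreasing in $S$. If $\tau(B)=\tau(B')$, then $e(SB)-e(SB')$ is itself non-decreasing. It is non-negative and vanishes at $S=V$, so it is zero. Comparing each set with the least member of its level gives the functions $u_t$.

Up to a constant, $F_t+u_t$ is $S\mapsto(F+e)(SA_t)$, so it is a shifted polymatroid. The remaining claims follow by taking $B=A_{t-1}$ and $B'=A_{t-1}\cup A_t$. ∎

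These lemmas already give doubly exponentially many facets in a special case. The example uses the classical fact that the Vámos polymatroid has no room for common information; compare [2, Theorem 17].

**Example 5.** *If $M=ab$, $Y=\{y\}$ and $n\ge8$, then both cones have at least $2^N$ facets, where $N=2^{n-7}-1$.*

*Proof.* Write $X=cd\cup Z$ and take a clock on $Z$ with $N+1$ levels. The Vámos polymatroid $\nu$ on $abcd$ is 2 on singletons, 3 on pairs other than $cd$, and 4 on the remaining non-empty sets. For $0\le\alpha_t,\beta_t\le1$ let $f_X$ be the stack, with constant $3N$, of
$$F_t=N\nu+\sum_{s=t+1}^{N}(\alpha_sr_a+\beta_sr_b+r_{cd}).$$
Let $f_y$ have excess $\theta\ge0$ on $\emptyset$ and zero elsewhere. Every amalgam of this pair is adhesive. We claim that one exists exactly when
$$\theta\le\sum_{t=1}^N\min\{\alpha_t,\beta_t\}.$$
This condition defines $2^N$ facets in the space of the parameters.

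For necessity use Lemma 4. Each $u_t$ vanishes on the sets meeting $ab$, so $u_{t-1}(\emptyset)-u_t(\emptyset)\le\min\{\alpha_t,\beta_t\}$. From $\nu(a,b|c)=\nu(a,b|d)=0$ we get $u_N(c)=u_N(d)=0$. Then $\nu(c,d)=0$ gives $u_N(\emptyset)=0$.

For sufficiency put $u_t(\emptyset)=\sum_{s>t}\min\{\alpha_s,\beta_s\}$, and $u_t=0$ elsewhere. Since $F_t(i,j)\ge N-t$ for every pair, Lemma 3 applies to $F_t+u_t$. This realizes the largest $\theta$, and convexity gives the smaller ones. ∎

Thus thirteen elements can already require $2^{63}$ inequalities.

## 2. Polygons from polymatroids

The facets in Example 5 were obtained by varying many parameters of $f_X$. For the general result we need a fixed polymatroid which imposes a complicated condition on just the three numbers $e(\emptyset),e(a),e(b)$. We first compute a function with many linear pieces using only sums and minima. Then we make a stack enforce the computation.

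Short computations of this kind are known, in the language of Newton polygons of monotone circuits, from Hrubeš and Yehudayoff [5]. Ours is based on the tent map approximation of the parabola used by Yarotsky [9]. It is arranged so that the values increase and each depends only on the preceding five.

Fix $k\ge1$ and put $N=6k+3$. For $0\le z\le1$ define $v_0,\dots,v_N$ by $v_0=1$, $v_1=1+z$, $v_2=v_0+v_0$, and, for $j$ divisible by six,
$$\begin{aligned}
v_{j+3}&=v_j+v_{j+1}, & v_{j+4}&=\min\{v_{j+1}+v_{j+1},\ v_j+v_{j+2}\}, & v_{j+5}&=v_{j+1}+v_{j+2},\\
v_{j+6}&=v_{j+3}+v_{j+3}, & v_{j+7}&=v_{j+4}+v_{j+4}, & v_{j+8}&=v_{j+3}+v_{j+5}.
\end{aligned}$$
Write $\phi(z)=v_N$. Divide $[0,1]$ into $2^k$ equal intervals, and let $J$ be the union of their closed middle thirds.

**Lemma 6.** *We have $v_0\le v_1\le\dots\le v_N$, with strict inequalities for $z\in J$. The function $\phi$ is at least $2\cdot4^k$. It is affine on each of the $2^k$ intervals, and the slopes are all different.*

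*Proof.* Let $T(z)=\min\{2z,2-2z\}$. Suppose $6\mid j$ and $(v_j,v_{j+1},v_{j+2})=(q,\,q+p,\,q+1)$, where $q\ge1$ and $0\le p\le1$. With $q'=4q+2p$ the next six values are
$$2q+p,\quad 2q+\min\{2p,1\},\quad 2q+1+p,\quad q',\quad q'+T(p),\quad q'+1 .$$
Hence the sequence is non-decreasing. It is strictly increasing when all of $z,T(z),\dots,T^k(z)$ lie in $(0,1)$, as they do on $J$. Induction gives
$$\phi(z)=2\cdot4^k+\sum_{i=0}^k4^{k-i}\,T^i(z).$$
For $i\ge1$ the slope of $T^i$ is $2^i$ or $-2^i$ according as the $i$-th binary digit of $z$ is zero or one. So the slopes of $\phi$ are the $2^k$ distinct numbers $4^k+\sum_{i=1}^k\pm2^{2k-i}$. ∎

**Proposition 7.** *Let $a,b\in E$ and $6k+4\le2^{|E|-16}$. There are an integer polymatroid $h$ on $E$ with $h(a,b)\ge1$, and set functions $e_z$ for $0\le z\le1$, with the following properties.*

1. *$e_z(\emptyset)=\phi(z)$, $e_z(a)=z$, $e_z(b)=1-z$, and $e_z/\phi(z)$ is admissible for $h$.*
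2. *If $e$ is admissible for $h$, $\lambda\ge0$, $e(a)\le\lambda z$ and $e(b)\le\lambda(1-z)$, then $e(\emptyset)\le\lambda\phi(z)$.*
3. *As a function of $z$, the value $e_z(S)$ is one of $0,v_0,\dots,v_N$ if $S\cap ab=\emptyset$. It is $0$ or $z$ if $S\cap ab=a$, and $0$ or $1-z$ if $S\cap ab=b$.*

*Proof.* Split $E$ into $ab$, a set $W$ of twelve elements, and the rest $Z$. Put $V=abW$. By Lemma 2, $Z$ has a clock $\tau$ with $N+1$ levels.

Split $W$ into two-element sets $W_0,\dots,W_5$, with indices read modulo six. The elements of $W_j$ will store $v_j$. For $j\ge2$, the value $v_j$ is the minimum of one or two sums $v_i+v_{i'}$ with $j-5\le i,i'<j$. For each such sum choose distinct elements $w\in W_i$ and $w'\in W_{i'}$. Let $P_j$ be the set of these pairs; they avoid $W_j$. Put $P_0=P_1=\emptyset$.

*The polymatroid.* We use the following functions on the subsets of $V$.

* $\rho(S)=\sum_{l=2}^{14}\min\{|S|,l\}$. It satisfies $\rho(i|S)\ge1$ and $\rho(i,i')=0$, while $\rho(i,i'|S)=1$ for $S\ne\emptyset$.
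* $\pi_j$ is the sum of $r_{ii'}$ over all pairs $ii'\subseteq V$ except $ab$ and the pairs in $P_j$.
* For $j\ge1$, $D_j$ is the indicator of the sets which meet $ab$ and are contained in $abW_j$. There is one exception: $D_1(aS)=0$ for $\emptyset\ne S\subseteq W_1$. Adding $a$ or $b$ to a set never decreases $D_j$.

For $0\le j\le N$ let
$$h_j(S)=(2N+1)\rho(S)+\pi_j(S)+\sum_{l=1}^jD_l(S)+4j\,|S\cap W| .$$
Since each $D_l$ takes only the values zero and one,
$$h_j(i|S)\ge1,\qquad h_j(i,i'|S)\ge1\ \text{ if } S\ne\emptyset. \tag{1}$$
For $w,w'\in W$ we have $D_l(w,w')=0$, $D_l(a,w)\ge0$ and $D_l(b,w)\ge0$. Also $D_l(a,b)=1$. Therefore
$$h_j(a,b)=j,\qquad h_j(w,w')=0\ \text{ for } ww'\in P_j,\qquad h_j(i,i')\ge1\ \text{ for all other pairs}. \tag{2}$$
Let $h$ be the stack of $h_N,h_{N-1},\dots,h_0$, in this order, with constant $1+\max|h_i-h_j|$. Thus $B\subseteq Z$ corresponds to the index $j=N-\tau(B)$. The function $h$ is integer, $h(\emptyset)=0$, and $h(a,b)=N$.

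*The functions $e_z$.* Define $e_{z,j}$ on the subsets of $V$ as follows.

* $e_{z,j}(\emptyset)=v_j$, $e_{z,j}(a)=z$ and $e_{z,j}(b)=1-z$.
* For $w\in W$, $e_{z,j}(w)=v_i$, where $i$ is the largest index with $0\le i\le j$ and $w\in W_i$. If there is no such index, the value is $v_0$.
* $e_{z,j}(aw)=z$ if $j\ge1$ and $w\in W_1$.
* All other values are zero.

These values are non-increasing in the set and non-decreasing in $j$. Hence $e_z(SB)=e_{z,N-\tau(B)}(S)$ is non-increasing. It vanishes on the supersets of $ab$, has the three values listed in property 1, and satisfies property 3.

Let $0\le\varepsilon\le1/\phi(z)$. We check the conditions of Lemma 3 for $G_j=h_j+\varepsilon e_{z,j}$. The case $\varepsilon=0$ then shows that $h$ is a polymatroid, and $\varepsilon=1/\phi(z)$ completes property 1.

The function $\varepsilon e_{z,j}$ is non-increasing with values in $[0,1]$, so it contributes at least $-1$ to each basic inequality. By (1) and (2), only the pair $ab$ for $j=0$ and the pairs in $P_j$ remain. For the former, $e_{z,0}(a,b)=z+(1-z)-1=0$. For the latter, $e_{z,j}(w,w')=v_i+v_{i'}-v_j\ge0$. So $G_j$ is a shifted polymatroid.

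Next put $\Delta=\varepsilon(e_{z,j}-e_{z,j-1})$, which has values in $[0,1]$. We must show that
$$(G_j-G_{j-1})(S)=(\pi_j-\pi_{j-1})(S)+4|S\cap W|+D_j(S)+\Delta(S) \tag{3}$$
is non-decreasing. Adding an element of $W$ changes the four terms by at least $-2$, $4$, $-1$ and $-1$. Adding $a$ or $b$ leaves the first two terms unchanged, so it suffices to see that $D_j$ rises by one whenever $\Delta$ drops.

For $j\ge2$, $\Delta$ vanishes except on $\emptyset$ and the singletons in $W_j$, and adding $a$ or $b$ to these sets raises $D_j$. For $j=1$, $\Delta$ equals $\varepsilon z$ on $\emptyset$, $w$ and $aw$ for $w\in W_1$, and is zero elsewhere. It can drop only along
$$\emptyset\to a,\qquad\emptyset\to b,\qquad w\to bw,\qquad aw\to abw,$$
and $D_1$ rises along each of these.

*Property 2.* Let $e$ be as in the statement. By Lemma 4 we can write $e(SB)=u_j(S)$, now indexed by $j=N-\tau(B)$. Submodularity of $h_j+u_j$ and $u_j\ge0$ give
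$$u_j(\emptyset)\le u_j(i)+u_j(i')\qquad\text{whenever } h_j(i,i')=0. \tag{4}$$
The function $(h_j-h_{j-1})+(u_j-u_{j-1})$ is non-decreasing. Compare its values at $w\in W$ and at $Aw$, where $A\subseteq ab$. Using (3) with $\varepsilon=0$, we get
$$u_j(w)\le u_{j-1}(w)+D_j(Aw)+u_j(Aw). \tag{5}$$

We prove by induction that $u_j(w)\le\lambda e_{z,j}(w)$ for all $w\in W$, and that $u_j(\emptyset)\le\lambda v_j$ if $j\ne1$. For $j=0$, (4) applied to $ab$ gives $u_0(w)\le u_0(\emptyset)\le\lambda$. For $j\ge1$ there are three cases.

* If $w\notin W_j$, then (5) with $A=ab$ gives $u_j(w)\le u_{j-1}(w)$, and $e_{z,j}(w)=e_{z,j-1}(w)$.
* If $j=1$ and $w\in W_1$, then (5) with $A=a$ gives $u_1(w)\le\lambda+e(a)\le\lambda v_1$.
* If $j\ge2$ and $w\in W_j$, apply (4) to the pairs in $P_j$, whose elements fall under the first case. This gives $u_j(w)\le u_j(\emptyset)\le\lambda v_j$.

At $j=N$ we obtain $e(\emptyset)\le\lambda\phi(z)$. ∎

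Some elements of $E{-}ab$ may have to belong to $M$. We hide them behind one further element, so that the ranks of subsets of $M$ reveal nothing about the computation.

From now on $|M|\ge2$, $x\in X$, and $|MX|\ge21$. Put
$$E=MX{-}x,\qquad k=2^{|MX|-20}.$$
Then $6k+4\le8k=2^{|E|-16}$, so Proposition 7 applies. Let $H=h(E)$. For real numbers $\xi,\gamma$, a set function $e$ on $E$, and $S\subseteq E$, define
$$\begin{aligned}
f^\xi(S)&=h(S\cap ab)+\xi\,r_{ab}(S)+H\,|S{-}ab|, &\qquad f^\xi(xS)&=h(S)+\xi+H|E|,\\
e^\gamma(S)&=e(S\cap ab)+\gamma\,(1-r_{ab}(S)), & e^\gamma(xS)&=e(S).
\end{aligned}$$
Note that $f^\xi(x,ab)=\xi$.

**Lemma 8.** (a) *If $0\le\gamma\le\xi$ and $e$ is admissible for $h$, then $f^\xi$ is a polymatroid and $e^\gamma$ is admissible for it.*

(b) *Let $f^\xi$ be a polymatroid and let $u$ be admissible for it. If $u(a)=\lambda z$ and $u(b)=\lambda(1-z)$, with $\lambda\ge0$ and $0\le z\le1$, then $u(x)\le\lambda\phi(z)$.*

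*Proof.* (a) The function $e^\gamma$ is non-increasing and vanishes on the supersets of $ab$. Put $G=h+e$ and $F=f^\xi+e^\gamma$. For $S\subseteq E$,
$$F(S)=G(S\cap ab)+\gamma+(\xi-\gamma)r_{ab}(S)+H|S{-}ab|,\qquad F(xS)=G(S)+\xi+H|E| .$$
Both are shifted polymatroids in $S$. We also have $F(i|S)\ge F(i|xS)$. For $i\in ab$ this follows from the submodularity of $G$, and for other $i$ from $0\le G\le H$. Finally, $F(x|E)=3H-h(ab)\ge2H$. So $F$ is a shifted polymatroid. The case $e=0$, $\gamma=0$ shows that $f^\xi$ is a polymatroid.

(b) The function $S\mapsto u(xS)$ is admissible for $h$, and $u(xa)\le u(a)$, $u(xb)\le u(b)$. Apply property 2. ∎

## 3. One-element extensions

In this section $Y=\{y\}$, $|M|\ge2$, $X\ne\emptyset$ and $n\ge22$, so that $k=2^{n-21}$. Theorem 9 finds the graph of $\phi$ in a plane section of both cones. Theorem 10 gives an integer pair without an amalgam which acquires one after an extremely small change, and this forces large coefficients.

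Let $\eta_{\theta,\alpha,\beta}$ be the function on the subsets of $M$ taking the value $\theta,\alpha,\beta$ or $0$ according as $S\cap ab$ is $\emptyset,a,b$ or $ab$.

**Theorem 9.** *There is a two-dimensional affine plane, on which $f_X$ is constant, that meets $\mathrm{Am}$ and $\mathrm{Ad}$ in the same polygon with at least $2^{2^{n-21}}$ sides.*

*Proof.* Take $f_X=f^0$, and let $f_y$ have excess function $\eta_{\theta,\lambda z,\lambda(1-z)}$ with $\lambda\ge0$ and $0\le z\le1$. Any amalgam $g$ satisfies $g(y|ab)=0$. Hence it is adhesive, and $g(x,y)\le g(x,ab)=0$. Lemma 8(b) gives
$$\theta=g(y|x)\le\lambda\phi(z). \tag{6}$$
If $\lambda\phi(z)\le1$, then $(\lambda e_z)^0$ is admissible for $f^0$, so equality in (6) is attained.

Fix $\lambda=1/\max\phi$ and let $(z,\theta)$ range over the plane. An amalgam requires $0\le z\le1$ and $\theta\ge0$, so the section is bounded. Its upper boundary is the graph of $\lambda\phi$, which has $2^k$ sides. ∎

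**Theorem 10.** *There are integer polymatroids $f_X$ and $f_y$ agreeing on $M$, and a number $0<\delta<2^{-2^{n-20}}$, such that:*

1. *$f_X$ and $f_y$ have no amalgam;*
2. *raising some values of $f_y$ by $\delta$ makes the pair adhesive;*
3. *$f_X$ and $f_y+\delta r_y$ have an amalgam.*

*Proof.* Take $f_X=2f^0$, and let $f_y$ have excess function $\eta_{1,0,0}=1-r_{ab}$. Since $h(a,b)\ge1$, the restriction of $f_X-r_{ab}$ to $E$ is a polymatroid. Hence $f_y$ is a polymatroid. Half of an amalgam would contradict (6) with $\theta=1/2$ and $\lambda=0$. This proves the first claim.

Put $\delta=1/(2\phi(1/2)-1)<4^{-k}$ and $e=2\delta e_{1/2}$. Then $e(a)=e(b)=\delta$ and $e(\emptyset)=1+\delta\le2$. Thus $e/2$ is admissible for $h$, and $e^0$ is admissible for $f_X$. On the subsets of $M$ it equals $\eta_{1+\delta,\delta,\delta}$, which proves the second claim.

Obtain $e'$ from $e^0$ by adding $\delta$ on the sets which contain $ab$ but not $x$. On the subsets of $E$ we have $e'=1+\delta-r_{ab}$, so $e'$ is non-negative and non-increasing. The function $F=f_X+e'$ is a shifted polymatroid on $E$, and it agrees with $f_X+e^0$ on the sets containing $x$. The modification has not decreased $F(i|S)$ for any $iS\subseteq E$, so $F(i,x|S)\ge0$ still holds. Also $F(x|E)\ge4H-\delta>0$. Therefore $e'$ is the excess function of an extension of $f_X$, whose restriction to $My$ is $f_y+\delta r_y$. ∎

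Suppose an inequality is written as a combination of the basic expressions on $MX$ and $MY$. The coefficient of $f_y(y|M)$ is then its value at the pair $(0,r_y)$, so it does not depend on the combination chosen.

**Corollary 11.** *Write the facet inequalities with coprime integer coefficients. In either cone the largest absolute value of a coefficient is between $2^{2^{n-20}-n}$ and $2^{2^n+n}$. Some facet of $\mathrm{Am}$ contains $f_y(y|M)$ with coefficient at least $2^{2^{n-20}}$.*

*Proof.* The pair in Theorem 10 violates a facet inequality of each cone, and by integrality it does so by at least one. Changing fewer than $2^n$ coordinates by $\delta$ repairs the violation, so some coefficient is at least $2^{-n}/\delta$. For $\mathrm{Am}$, adding $\delta(0,r_y)$ also repairs it, which gives the last claim. The upper bound is Lemma 1. ∎

## 4. Extensions of arbitrary size

When $Y$ is large, many of its subsets can play the role of $y$ at the same time. Each forces $x$ to contain an amount of information determined by $\phi$. A second clock, placed in $Y$, adds up these amounts. The numbers of linear pieces then multiply, and the lower bound reaches the order of Lemma 1.

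**Theorem 12.** *Let $|M|\ge2$, let $X$ and $Y$ be non-empty, and let $n\ge40$. Then $\mathrm{Ad}(M,X,Y)$ has at least $2^{2^{n-25}}$ and at most $2^{2^{n+2}}$ facets.*

*Proof.* Only the lower bound remains. By symmetry assume $|X|\ge|Y|$. Then $|MX|\ge21$, and Section 2 applies with $k=2^{|MX|-20}$.

If $|Y|\le4$, use Theorem 9 and give rank zero to all but one element of $Y$. This yields $2^k\ge2^{2^{n-25}}$ facets. So let $|Y|\ge5$ and put $L=2^{|Y|-5}$. We find $2^{kL}=2^{2^{n-25}}$ facets.

*Choice of the parameters.* Let $\Phi=1+\max\phi$, and write $\hat e_z=(e_z)^{\gamma}$ with $\gamma=\Phi-\phi(z)$. This function on the subsets of $MX$ is non-increasing, and on the subsets of $M$ it equals $\eta_{\Phi,z,1-z}$.

For $z\in J$ we have $0<z<v_0<\dots<v_N<\Phi$, and likewise with $1-z$ in the place of the term $z$. By property 3 of Proposition 7, the functions $z$ and $1-z$ never occur on comparable sets. Hence for $S\subseteq S'$ the continuous function $z\mapsto\hat e_z(S)-\hat e_z(S')$ is either identically zero or positive throughout $J$. By compactness there is $0<\varepsilon\le1/(2\Phi)$ such that
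$$\hat e_z-\varepsilon\hat e_{z'}\ \text{ is non-increasing for all } z,z'\in J. \tag{7}$$

For $1\le t\le L$ put $\lambda_t=\varepsilon^{L+1-t}$, so that $\sum_t\lambda_t\le1/\Phi$. Given $\mathbf z=(z_1,\dots,z_L)\in J^L$, let
$$\zeta_t=\lambda_t\hat e_{z_t},\qquad s_t=\zeta_1+\dots+\zeta_t,\qquad s_0=0,\qquad \xi^*(\mathbf z)=\sum_{t=1}^L\lambda_t\bigl(\Phi-\phi(z_t)\bigr).$$
The functions $\zeta_t$ and $s_t$ are non-increasing with values in $[0,1]$. By (7) the same is true of $\zeta_t-\zeta_{t-1}$ for $t\ge2$. By convexity, every subsum of $\sum_t\lambda_te_{z_t}$ is admissible for $h$. Lemma 8(a) therefore shows that $\zeta_t$ and $s_t$ are admissible for $f^\xi$ whenever $\xi\ge\xi^*(\mathbf z)$.

*The pair.* Write $Y=cd\cup Z'$ and take a clock $\tau$ on $Z'$ with $2L=2^{|Z'|-2}$ levels. For $0\le i<2L$ and $C\subseteq cd$ define the set function $\psi_{i,C}$ on $MX$ by the following table.

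| level | $C=\emptyset$ | $C=c$ | $C=d$ | $C=cd$ |
|---|---|---|---|---|
| $i=2t-2$ | $0$ | $s_{t-1}$ | $\zeta_t$ | $s_t$ |
| $i=2t-1$ | $0$ | $s_t$ | $\zeta_t$ | $s_t$ |

Let $g$ be the stack, with constant $4L$, of the functions
$$G_i(SC)=f^\xi(S)+\psi_{i,C}(S)+(2L-i)|C|,\qquad S\subseteq MX,\ C\subseteq cd .$$
Let $f_X=f^\xi$ and $f_Y$ be the restrictions of $g$ to $MX$ and $MY$. On the subsets of $M$ each $\zeta_t$ is affine in $z_t$. Thus $(f_X,f_Y)$ is an affine function of $(\mathbf z,\xi)$, which we extend to all of $\mathbf R^{L+1}$. We claim that for $\mathbf z\in J^L$,
$$(f_X,f_Y)\in\mathrm{Ad}\iff\xi\ge\xi^*(\mathbf z). \tag{8}$$
The set $J^L$ consists of $2^{kL}$ boxes. By Lemma 6, $\xi^*$ is affine on each of them, with different gradients on different boxes. So (8) gives $2^{kL}$ distinct facets of the preimage of $\mathrm{Ad}$, and proves the theorem.

*Sufficiency in (8).* Let $\xi\ge\xi^*(\mathbf z)$. For fixed $C$, admissibility makes $G_i(SC)$ a shifted polymatroid in $S$. Adding $c$ or $d$ to $C$ increases $\psi_{i,C}$ by a non-negative, non-increasing function. Moreover, $G_i(c,d|S)$ is zero for even $i$ and equals $\zeta_t(S)\ge0$ for $i=2t-1$. Thus $G_i$ is a shifted polymatroid.

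Each difference $\psi_{i,C}-\psi_{i-1,C}$ is $0$, $\zeta_t$ or $\zeta_t-\zeta_{t-1}$, and so is non-increasing with values in $[0,1]$. It follows that
$$(G_{i-1}-G_i)(SC)=|C|-(\psi_{i,C}-\psi_{i-1,C})(S)$$
is non-decreasing. Also $|G_i-G_{i'}|\le4L$ and $g(\emptyset)=0$, so $g$ is a polymatroid by Lemma 3. All $\psi_{i,C}$ vanish on the supersets of $ab$. Hence $g(Y|MX)=g(Y|M)$, and $g$ is an adhesive extension.

*Necessity in (8).* Let $g'$ be any adhesive extension of the pair. For $Q=CB\subseteq Y$ write $\psi_Q=\psi_{\tau(B),C}$. Adhesivity and the definition of $f_Y$ give
$$g'(Q|MX)=f_Y(Q|M)=f_Y(Q|ab).$$
Therefore $u_Q(S)=g'(Q|S)-g'(Q|MX)$ is admissible for $f^\xi$, and it equals $\psi_Q$ on the subsets of $M$. In particular $g'(MX,Q)=\psi_Q(\emptyset)$.

Put $I(Q)=g'(x,Q)=u_Q(\emptyset)-u_Q(x)$. For $Q\subseteq Q'$ we have $0\le g'(x,Q'{-}Q|Q)\le g'(MX,Q'{-}Q|Q)$, that is,
$$0\le I(Q')-I(Q)\le\psi_{Q'}(\emptyset)-\psi_Q(\emptyset). \tag{9}$$
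Every level of the clock has a least member. By (9), $I(CB)$ therefore depends only on $C$ and $i=\tau(B)$; denote it by $I_i(C)$. The inclusion $A_{i-1}\subseteq A_{i-1}\cup A_i$ gives $I_{i-1}(C)\le I_i(C)$. From (9) and the table, $I_i(\emptyset)=0$ for all $i$, and $I_i(c)=I_i(cd)$ for odd $i$.

Now let $i=2t-2$ and $\tau(B)=i$. Since $f_Y(c,d|B)=0$,
$$0\le g'(c,d|xB)=I_i(cd)-I_i(c)-I_i(d).$$
Lemma 8(b), applied to $u_{dB}$, gives
$$I_i(d)\ge\lambda_t\bigl(\Phi-\phi(z_t)\bigr).$$
Finally, $I_0(c)\ge0$, and for $t\ge2$,
$$I_i(c)\ge I_{i-1}(c)=I_{i-1}(cd)\ge I_{i-2}(cd).$$
Summing over $t$ yields $I_{2L-2}(cd)\ge\xi^*(\mathbf z)$. As $g'(x,Y|ab)=0$, we conclude that
$$\xi^*(\mathbf z)\le g'(x,Y)\le g'(x,abY)=f^\xi(x,ab)=\xi .$$
This proves (8). ∎

**Corollary 13.** *Let $X,Y$ be non-empty and $n\ge41$. Suppose that $|M|\ge3$, or that $|M|=2$ and $|Y|=1$. Then $\mathrm{Am}(M,X,Y)$ has at least $2^{2^{n-26}}$ and at most $2^{2^{n+2}}$ facets.*

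*Proof.* The upper bound is Lemma 1, and the case $|Y|=1$ follows from Theorem 9. For $|M|\ge3$ write $M=M'o$. Extend a pair $(f_X,f_Y)$ over $M'$ to a pair over $M$ by
$$f_X(oS)=f_X(M'\cup S)+f_Y(Y|M'),\qquad f_Y(oS)=f_Y(M'Y).$$
If $g$ is an adhesive extension of the original pair, then setting $g(oS)=g(M'Y\cup S)$ gives an amalgam of the new one. Conversely, an amalgam $g$ of the new pair has $g(o|M'Y)=0$, whence
$$g(M'XY)=g(oM'XY)\ge g(oM'X)=f_X(M'X)+f_Y(Y|M').$$
This means that $g(X,Y|M')=0$. Thus $\mathrm{Ad}(M',X,Y)$ is a linear preimage of $\mathrm{Am}(M,X,Y)$, and Theorem 12 applies. ∎

The obvious linear program for adhesivity introduces all missing ranks as variables and has fewer than $n^22^n$ inequalities. For $|M|=2$ and $|X|=|Y|$ its input consists of only $O(2^{n/2})$ numbers, so one might hope for a much smaller program. The face counting argument of Goemans [4] rules this out. Theorem 12 also limits any generalization of the reduction of adhesivity to amalgams in [2, Theorem 7].

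**Corollary 14.** *Assume the conditions of Theorem 12. If $\mathrm{Ad}$ is a linear image of a polyhedron given by $m$ inequalities and any number of equations, then $m\ge2^{n-25}$. If $\mathrm{Ad}$ is an affine preimage of an amalgam cone on $n'$ elements, then $n'\ge n-27$.*

*Proof.* The polyhedron has at most $2^m$ non-empty faces, and distinct facets of $\mathrm{Ad}$ have distinct faces as preimages. For the second claim, compare Theorem 12 with Lemma 1. ∎

Two cases remain open. The proof of Corollary 13 uses a third element of $M$ to enforce adhesivity, and Corollary 11 concerns only $|Y|=1$.

**Problem 1.** Does $\mathrm{Am}$ have $2^{\Omega(2^n)}$ facets when $|M|=2$ and $|X|=|Y|$?

**Problem 2.** Do the facets of $\mathrm{Ad}$ need coefficients of size $2^{\Omega(2^n)}$ when $|M|=2$ and $|X|=|Y|$?

## References

[1] T. Boege, J. H. Bolt and M. Studený: Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053.

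[2] L. Csirmaz: One-adhesive polymatroids. Kybernetika 56 (2020), 886–902. arXiv:1904.07565.

[3] L. Csirmaz: Exploring the entropic region. arXiv:2509.12439.

[4] M. X. Goemans: Smallest compact formulation for the permutahedron. Math. Program. 153 (2015), 5–11.

[5] P. Hrubeš and A. Yehudayoff: Shadows of Newton polytopes. In: 36th Computational Complexity Conference, LIPIcs 200 (2021), 9:1–9:23.

[6] G. Loho, A. Padrol and G. Poullot: Many rays of the submodular cone. arXiv:2510.03177.

[7] F. Matúš: Adhesivity of polymatroids. Discrete Math. 307 (2007), 2464–2477.

[8] F. Matúš: Lengths of semigraphoid inferences. Ann. Math. Artif. Intell. 35 (2002), 287–294.

[9] D. Yarotsky: Error bounds for approximations with deep ReLU networks. Neural Networks 94 (2017), 103–114.
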